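# How long must periodic orbits be to determine a Maximum Entropy potential?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Entropy potential of a spiking network with positive transition probabilities and range $R$ can be computed from sums along periodic spike trains. The known constructions use periods close to $2R$. We show that the longest period needed is $R+\Theta(\sqrt R)$. For two or more neurons, the periods $R,R+1,\dots,R+k$ determine every potential of range $R$ if and only if $R\le (k+1)(k+2)/2$. For one neuron the threshold is larger by one when $k$ is even. If all shorter periods are also allowed, the longest period needed lies between $R+\sqrt R-5$ and $R+\sqrt{2R}$ for $R\ge13$. For potentials on unconstrained spike trains whose memory decays like $\gamma^n$, the orbits of period at most $L$ determine the potential, up to a coboundary, with worst-case error $\gamma^{L-\Theta(\sqrt L)}$. The upper estimate applies to noisy discrete time Leaky Integrate and Fire networks.

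## I. INTRODUCTION

The spike trains of a neural network can be described by transition probabilities or by a Maximum Entropy (MaxEnt) potential. Cofré and Cessac [1] showed how to pass exactly from the first description to the second. Their tool is the sum of the logarithms of the transition probabilities along a periodic spike train. Such sums determine the potential [2], and in [1] its coefficients are extracted from them one at a time, following the Hammersley–Clifford hierarchy [3].

For a potential of range $R$, orbits of period $R$ give the local fields and the instantaneous couplings. Cofré and Cessac observe that these orbits fail for delayed couplings, and their general procedure uses period $2R$. The same doubling occurs in the theory of conservation laws of cellular automata [4], where rings of length $2R-1$ are known to suffice [5, Remark 2.1]. It has a simple cause: a block of length $R$ must be followed by $R-1$ silent bins before it stops interacting with its next copy. We know of no earlier bound below $2R-O(1)$.

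Several other works are related. An orthogonal basis of the cycle space of the de Bruijn graph, which is dual to the space of canonical potentials, is constructed in [6]. An algebraic relative of the periodic orbit criterion, using all large periods, appears in [7, Appendix A]. Finite versions of Livšic's theorem for Anosov flows, with errors that are negative powers of the maximal period, are proved in [8, 9]. Estimates from finite periodic data have also been obtained through equidistribution [10, 11].

We ask whether the doubling is necessary.

***Question 1:*** *Period $R$ is not enough. How many of the next periods $R+1,R+2,\dots$ must be added?*

Theorem 1 gives the exact answer for every range and every number of neurons. It is about $\sqrt{2R}$. Periods up to $13$ suffice for $R=10$, and periods up to $113$ for $R=100$.

***Question 2:*** *Does the square root disappear if the orbits of period less than $R$ are used as well?*

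It does not (Theorem 2). For $R\ge13$, two different Markov chains of memory $R-1$ can give the same weight to every orbit of period at most $R+\sqrt R-6$.

***Question 3:*** *Integrate and Fire networks have infinite memory, fading at an exponential rate $\gamma$. How accurately do the orbits of period at most $L$ determine a potential with such a memory?*

Doubling the period leads to an error bound of order $\gamma^{L/2}$, up to polynomial factors. The true worst-case error is $\gamma^{L-\Theta(\sqrt L)}$ (Theorem 3).

Section II expresses periodic sums through canonical coefficients. Section III turns them into a Vandermonde system, answers the first two questions and proves a stability estimate. Section IV applies this estimate to the Integrate and Fire model, and Section V answers the third question.

## II. SETTING

There are $N\ge1$ neurons. A *letter* is a spiking pattern in $\{0,1\}^N$. The silent letter is written $0$, and all other letters are *active*. A *block* $w$ is a finite word, of length $|w|$. For blocks of equal length, $w\sqsubseteq w'$ means that every spike of $w$ is a spike of $w'$. For a vector $g$ of nonnegative integers we write $|g|=\sum_i g_i$ and $z^g=\prod_i z_i^{g_i}$.

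A *potential of range* $R=D+1$ is a real function $\mathcal H(\omega_0^D)$ on blocks of length $R$. No block is forbidden. Its free energy is

$$\mathcal P[\mathcal H]=\sup_\nu\big(s[\nu]+\nu[\mathcal H]\big),\tag{1}$$

where $\nu$ runs over stationary probabilities and $s$ is the entropy rate. The maximizer is the Gibbs distribution of $\mathcal H$.

A *coboundary* is a potential of the form $f(\omega_1^D)-f(\omega_0^{D-1})$. Adding a suitable coboundary to $\mathcal H-\mathcal P[\mathcal H]$ gives the *normalized potential*, which is the logarithm of the transition probabilities of the Gibbs distribution [1, Sec. II].

### Canonical potentials

A *mask* is a block whose first and last letters are active. For a mask $w$ with $|w|\le R$, let $m_w(\omega_0^D)$ be the indicator of $w\sqsubseteq\omega_{R-|w|}^D$.

Every potential is a polynomial in the spike variables, and two monomials related by a time translation differ by a coboundary. Hence every potential is a coboundary plus a *canonical potential* [1]

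$$h_0+\sum_w h(w)\,m_w .\tag{2}$$

We keep the constant $h_0$, and we set $h(w)=0$ for $|w|>R$.

### Periodic sums

Repeating a block $x$ of length $n$ gives a spike train $x^\infty$. We call it an orbit of period $n$, whether or not $n$ is its least period, and we picture $x$ as a ring. Its *periodic sum* is

$$S_{\mathcal H}(x)=\sum_{t\in\mathbb Z/n}\mathcal H(x_t\cdots x_{t+D})
=nh_0+\sum_{t\in\mathbb Z/n}\sum_w h(w)\,\mathbf 1\big[w\sqsubseteq x_t\cdots x_{t+|w|-1}\big].\tag{3}$$

The second equality holds because coboundaries have zero periodic sums.

A set of periods *determines range* $R$ if every potential of range $R$ whose sums vanish on all orbits with those periods is a coboundary. Let $L_N(R)$ be the least $L$ such that $\{1,\dots,L\}$ determines range $R$.

### Cutting a ring

Up to rotation, a ring with $d\ge1$ active letters has the form

$$y=a_1 0^{g_1}a_2 0^{g_2}\cdots a_d 0^{g_d}.$$

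Removing its $i$-th gap leaves a mask of length $|y|-g_i$,

$$w_i(g)=a_{i+1}0^{g_{i+1}}\cdots a_{i-1}0^{g_{i-1}}a_i ,$$

where indices are taken modulo $d$. Put $B(y)=\sum_{i=1}^d h(w_i(g))$. This quantity is invariant under rotation of $y$.

**Lemma 1.** *If $|x|=n\ge R$, then*

$$S_{\mathcal H}(x)=nh_0+\sum_{0^n\ne y\sqsubseteq x}B(y).\tag{4}$$

*All sums of period $n$ vanish if and only if $h_0=0$ and $B(y)=0$ for every nonsilent $y$ of length $n$.*

*Proof.* Consider a term $(t,w)$ of (3) with $|w|\le R\le n$. Write $w$ on a silent ring of length $n$, starting at $t$, and call the result $y$. The indicator in (3) is that of $y\sqsubseteq x$. The pairs producing a given $y$ are obtained by choosing an active position $t$, reading $y$ from $t$, and deleting the final silent letters. These are the $d$ cuts of $y$, which proves (4). The last assertion follows by induction on the number of spikes of $x$. ∎

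If $y$ is a mask $w$ followed by at least $R-1$ silent letters, every other cut is longer than $R$, so $B(y)=h(w)$. This gives the classical bound $2R-1$. It also shows that the coefficients in (2) are unique. By linear algebra, a set of periods therefore determines range $R$ exactly when each canonical coefficient is a fixed linear combination of the corresponding sums.

## III. METHOD

### From periodic sums to a Vandermonde system

Fix active letters $a_1,\dots,a_d$ with $d\le R$, and attach a variable $z_i$ to the $i$-th gap. Define homogeneous polynomials of degree $R-d$ by

$$C_i(z)=\sum_{|g|=R-d}h(w_i(g))\,z^g .\tag{5}$$

Each mask of length at most $R$ with successive active letters $a_1,\dots,a_d$ appears exactly once in the sum defining $C_d$.

On a ring of length $R+j$, the $i$-th cut has length at most $R$ only if $g_i\ge j$. Moreover, $w_i(g)$ does not depend on $g_i$. Therefore

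$$F_j(z):=\sum_{|g|=R+j-d}B(a_10^{g_1}\cdots a_d0^{g_d})\,z^g=\sum_{i=1}^d z_i^{\,j}\,C_i(z).\tag{6}$$

By Lemma 1, $F_j$ is known from the orbits of period $R+j$. Each new period thus supplies one more row of a Vandermonde system.

**One active time.** Here $F_0=C_1$. Period $R$ gives all local fields and all instantaneous interactions.

**Two active times.** Let $J_{pq}(s)$ be the coefficient of $\omega_p(0)\omega_q(s)$. Let $B_n(s)$ be the value of $B$ on the ring of length $n$ carrying just these two spikes. Then $B_n(s)=J_{pq}(s)+J_{qp}(n-s)$. Since $J_{qp}(R)=0$, telescoping gives

$$J_{pq}(s)=\sum_{t=1}^{s}B_{R+1}(t)-\sum_{t=1}^{s-1}B_R(t),\qquad 1\le s<R .$$

So one extra time bin recovers all delayed pairwise couplings.

**Any number of active times.** The periods $R,\dots,R+d-1$ make (6) an invertible square system. For $d=R$ this only returns the bound $2R-1$. The improvement comes from the fact that the unknowns are polynomials of low degree.

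**Lemma 2.** *Let $C_1,\dots,C_d\in\mathbb R[z_1,\dots,z_d]$, not all zero, satisfy*

$$\sum_{i=1}^d z_i^{\,j}C_i=0,\qquad 0\le j\le k.\tag{7}$$

*Then $d\ge k+2$, and every monomial of every $C_i$ has degree at least $k(k+1)/2$.*

This can also be deduced from the theory of Vandermonde determinantal ideals [12], using the Buchsbaum–Rim complex. We give a direct proof.

*Proof.* By (7), $\sum_i p(z_i)C_i=0$ for every polynomial $p(t)$ of degree at most $k$ with coefficients in $\mathbb R[z]$. By symmetry it is enough to consider a monomial $z^g$ occurring in $C_d$, with $g_1\ge\dots\ge g_{d-1}$.

If $d\le k+1$, the choice $p(t)=\prod_{i<d}(t-z_i)$ gives $C_d=0$, a contradiction. So $d\ge k+2$.

For $0\le s<k$, choose $p(t)=t^{k-s}\prod_{i\le s}(t-z_i)$. Then

$$p(z_d)\,C_d=-\sum_{s<i<d}p(z_i)\,C_i .$$

View both sides as polynomials in $z_{s+1},\dots,z_{d-1}$ over the integral domain $\mathbb R[z_1,\dots,z_s,z_d]$. The factor $p(z_d)$ is a nonzero element of this domain, so $\prod_{s<i<d}z_i^{g_i}$ occurs on the left. Every monomial on the right is divisible by some $z_i^{k-s}$ with $s<i<d$. Hence $g_{s+1}\ge k-s$. Summing over $s$ proves the lemma. ∎

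### The exact number of periods

**Theorem 1.** *Let $k\ge0$ and $T_k=(k+1)(k+2)/2$. If $N\ge2$ or $k$ is odd, the periods $R,\dots,R+k$ determine range $R$ if and only if $R\le T_k$. If $N=1$ and $k$ is even, they do so if and only if $R\le T_k+1$.*

*Proof.* By Lemma 1 and (6), the sums with these periods vanish exactly when $h_0=0$ and (7) holds for every sequence of $d\le R$ active letters.

**Step 1: the case $R\le T_k$.** If the sums vanish and some $h(w)$ is nonzero, Lemma 2 gives

$$d\ge k+2,\qquad R-d\ge k(k+1)/2.\tag{8}$$

Hence $R\ge T_k+1$. So every range $R\le T_k$ is determined.

From now on let $R=T_k+1+r$ with $r\ge0$, and let $d=k+2$. Put

$$V=\prod_{p<q}(z_p-z_q),\qquad \Lambda_i=\frac{V}{\prod_{l\ne i}(z_i-z_l)} .$$

Up to sign, $\Lambda_i$ is the Vandermonde determinant of the $k+1$ variables other than $z_i$. Its degree is $k(k+1)/2$. Comparing coefficients of $t^{d-1}$ in the Lagrange interpolation formula for $t^j$ gives

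$$\sum_{i=1}^d z_i^{\,j}\Lambda_i=0,\qquad 0\le j\le k.\tag{9}$$

Thus $C_i=Q\Lambda_i$ solves (7) and has degree $R-d$ whenever $Q$ is homogeneous of degree $r$. We must decide when such a solution comes from a potential.

**Step 2: at least two neurons.** Take $a_1\ne a_2=\dots=a_d$. The masks $w_i(g)$ with $|g|=R-d$ are then pairwise distinct. Indeed, the place of $a_1$ among the active letters identifies $i$, and the gaps and length of the mask identify $g$.

We may therefore define their coefficients by $C_i=z_1^r\Lambda_i$, and set all other coefficients to zero. By (9), $B$ vanishes on the rings of lengths $R,\dots,R+k$ with this cyclic sequence of active letters. It vanishes trivially on all other rings. So range $R$ is not determined.

**Step 3: one neuron.** Let $\rho z=(z_2,\dots,z_d,z_1)$ and $\eta=(-1)^{d-1}$. All active letters are equal, so $C_d$ can be chosen freely, and (5) then gives $C_{i+1}(z)=C_i(\rho z)$. Also $\Lambda_i(\rho z)=\eta\Lambda_{i+1}(z)$. Hence $C_i=Q\Lambda_i$ comes from a potential exactly when

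$$Q(\rho z)=\eta\,Q(z).\tag{10}$$

The polynomial $Q=\sum_{l=1}^d\eta^{\,l}z_l^{\,r}$ satisfies (10). It is nonzero unless $r=0$ and $d$ is even. Outside that case, range $R$ is not determined.

**Step 4: one neuron, $k$ even and $r=0$.** Suppose a nonzero canonical potential has vanishing sums. By (8), all its masks have exactly $d=k+2$ spikes. The system (7) has rank $d-1$ over the field of rational functions, so $C_i=Q\Lambda_i$ with $Q$ rational.

The $\Lambda_i$ have no common factor, since $z_p-z_q$ does not divide $\Lambda_p$. Hence $Q$ is a polynomial, and its degree is $0$. Now (10) reads $Q=-Q$, a contradiction. So this range is determined. ∎

For one neuron and $k=1$, the construction gives a multiple of $\omega(0)\omega(1)\omega(3)-\omega(0)\omega(2)\omega(3)$. This potential has range $4$ and is first detected at period $6$.

### Potentials invisible on all short orbits

On a ring shorter than $R$, a mask can overlap itself, and (6) no longer applies. To prevent overlaps we replace the active letters by marker words, an idea taken from synchronizing codes [13]. Only neuron 1 is used, so blocks in this subsection are binary.

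**Proposition 1.** *Let $k\ge0$ be even and $R\ge k^2+7k+11$. There is a nonzero potential $\Psi$ of range $R$ such that:*

*(a) $S_\Psi(x)=0$ whenever $|x|\le R+k$;*

*(b) $S_\Psi(w\,0^R1^R)=\Psi(w)$ for every block $w$ of length $R$.*

*Proof.* **Step 1: markers.** Let $d=k+2$. For even $i\le d$, take the *short* marker $u_i=0011$. For odd $i\le d$, take the *long* marker

$$u_i=0010\,1^{(i+1)/2}\,0\,1^{e_i},\qquad e_i\ge1 .$$

Choose the $e_i$ so that each long marker has length at least $k+7$ and $\sum_i|u_i|=R-k(k+1)/2$. This is possible because

$$\tfrac12(k+2)(k+11)+\tfrac12k(k+1)=k^2+7k+11 .$$

Each marker begins with $00$, contains $00$ nowhere else, and ends with $1$. So no marker can start at a noninitial position of another. Also, no marker is a prefix of a different marker. Consequently, *two occurrences of markers that share a position start at the same place and are the same word.*

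**Step 2: the potential.** Write $\Lambda_i=\sum_g\lambda_i(g)z^g$. For each monomial present, $\lambda_i(g)=\pm1$, $g_i=0$, and the other exponents are a permutation of $0,\dots,k$. Associate with it the template

$$P_i(g)=u_{i+1}\ast^{g_{i+1}}\cdots u_{i-1}\ast^{g_{i-1}}u_i ,$$

where $\ast$ matches either symbol. Every template has length $R$. Define

$$\Psi(w)=\sum_{i,g}\lambda_i(g)\,\mathbf 1[w\text{ matches }P_i(g)].$$

Fill the stars of some $P_d(g)$ with ones. The resulting block begins with $u_1$ and contains $00$ exactly $d$ times. A matching template must put its $d$ markers at those places and begin with $u_1$, so it is $P_d(g)$ itself. Thus $\Psi\ne0$.

**Step 3: periods $R+j$ with $0\le j\le k$.** Fix $x$ of this length. For $|g|=k(k+1)/2+j$, let $M_x(g)$ be the number of positions $t\in\mathbb Z/(R+j)$ at which $x^\infty$ matches $u_1\ast^{g_1}\cdots u_d\ast^{g_d}$.

The template $P_i(g)\ast^j$ is a rotation of such a template, the one with $i$-th gap equal to $j$. Its length is the period, so rotating it does not change the number of matches. Hence $S_\Psi(x)$ is the image of $\sum_i z_i^j\Lambda_i$ under the linear map $z^g\mapsto M_x(g)$. It vanishes by (9).

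**Step 4: periods $n<R$.** We show that $x^\infty$ matches no template. Since $d$ is even, each template begins or ends with a long marker $u$, and none of its other displayed markers equals $u$.

Suppose there is a match, and translate this occurrence of $u$ by $n$ towards the other end of the template. By periodicity the translate is again an occurrence of $u$, and it meets the template. It is longer than every gap, so it meets a displayed marker. By Step 1, that marker is a second displayed copy of $u$, which is impossible. This proves (a).

**Step 5: detection.** A block on which $\Psi\ne0$ begins with $0$, ends with $1$ and contains $010$. On the ring $w0^R1^R$, every window of length $R$ other than the one occupied by $w$ begins with $1$, ends with $0$, or has the form $0^a1^b$. This proves (b). ∎

**Theorem 2.** *For all $N\ge1$ and $R\ge13$,*

$$R+\sqrt R-5<L_N(R)<R+\sqrt{2R}.$$

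*Moreover, there are two different Markov chains of memory $R-1$, with positive transition probabilities, whose normalized potentials have equal sums on all orbits of period at most $R+\sqrt R-6$.*

*Proof.* The least $k$ with $T_k\ge R$ satisfies $k(k+1)/2<R$. Theorem 1 then gives the upper bound.

For the lower bound, let $k$ be the largest even integer not exceeding $\sqrt R-7/2$. Then $k^2+7k+11\le R$ and $k>\sqrt R-11/2$. By (b), the potential $\Psi$ of Proposition 1 is not a coboundary. By (a), it follows that $L_N(R)\ge R+k+1$.

Summing (a) over all $x$ of length $R$ gives $\sum_w\Psi(w)=0$. So $\Psi$ takes both signs, and by (b) its periodic sums do too. By (1), the continuous function $t\mapsto\mathcal P[t\Psi]$ tends to $+\infty$ as $t\to\pm\infty$. Choose $t_1<0<t_2$ with equal free energies. The normalized potentials of $t_1\Psi$ and $t_2\Psi$ differ by $(t_1-t_2)\Psi$ plus a coboundary. They are therefore different, and their sums agree up to period $R+k$. ∎

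### Stability

To handle infinite memory we need to control the potential when its sums are small rather than zero.

**Proposition 2.** *There is an absolute constant $A$ with the following property. Let $\mathcal H$ have range $R$, and put $K=\lceil\sqrt R\,\rceil$. If $|S_{\mathcal H}(x)|\le\varepsilon$ whenever $R+K\le|x|\le R+2K$, then the canonical potential (2) is bounded in absolute value by $e^{A\sqrt R}\varepsilon$.*

*Proof.* **Step 1: arcs.** The silent rings give $|nh_0|\le\varepsilon$ for each of these periods $n$. After subtracting $h_0$, we may assume that $h_0=0$ and that the sums are bounded by $2\varepsilon$.

For a block $w$, let $\Phi(w)$ be the sum of $h(w')$ over the masks $w'\sqsubseteq w$ of length $|w|$. It vanishes unless $w$ is a mask of length at most $R$. The canonical potential equals $\sum_{\ell=1}^R\Phi(\omega_{R-\ell}^D)$. For $|x|=n\ge R$, equation (3) becomes

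$$S_{\mathcal H}(x)=\sum_{\alpha}\Phi(\alpha),\tag{11}$$

where $\alpha$ runs over the $n^2$ arcs of the ring $x$. An arc is specified by its first and last positions, and has length between $1$ and $n$.

Put $E(j)=\max\{|\Phi(w)|:|w|>R-j\}$, so that $E(0)=0$. We claim that for every integer $j\ge0$, with $m=\lfloor (R-1)/(K+j)\rfloor$,

$$E(2j+K)\le 2^{m+2}\binom{2j+K+m}{m}\big(2\varepsilon+R^2E(j)\big).\tag{12}$$

**Step 2: inserting silence.** Let $w$ be a mask with $R-2j-K<|w|\le R$. If $|w|=1$, then $\Phi(w)=S_{\mathcal H}(w0^{R+K-1})$, which obeys the bound.

Otherwise, split $w=v_0\cdots v_p$ into nonempty pieces of length at most $K+j$, with $p\le m<K$. For $g\in\mathbb Z_{\ge0}^p$, put

$$w^g=v_00^{g_1}v_1\cdots0^{g_p}v_p,\qquad \Delta(g)=\sum_{e\in\{0,1\}^p}(-1)^{|e|}\,\Phi(w^{g+e}).$$

Since $\Phi(w^g)=0$ for $|g|>R-|w|$, telescoping in each coordinate gives

$$\Phi(w)=\sum_{|g|\le R-|w|}\Delta(g).\tag{13}$$

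This sum has at most $\binom{2j+K+m}{m}$ terms.

**Step 3: estimating $\Delta(g)$.** Fix a term of (13), and set $c=R+K-|w^g|$. For each $e\in\{0,1\}^p$, take the ring $w^{g+e}0^c$. Take also the three rings obtained from it by silencing the first letter of $w$, the last letter of $w$, or both. These $2^{p+2}$ rings have lengths between $R+K$ and $R+2K$. Add their periodic sums with signs $(-1)^{|e|+b}$, where $b$ is the number of silenced letters. The result is at most $2^{p+2}\cdot2\varepsilon$ in absolute value.

Now expand the result using (11). An arc contributes only if both its endpoints are positions of letters of $w$. Label it $(s,t)$ if it runs from the $s$-th letter of $w$ to the $t$-th. The contributions with a given label cancel in pairs if the arc misses the first letter of $w$, the last letter of $w$, or a junction between pieces. Two kinds of labels remain.

- The label $(1,|w|)$ contributes exactly $\Delta(g)$, because silencing an endpoint makes $\Phi$ vanish.
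- The others have $s>t$, with $s$ and $t$ in the same piece. Such an arc omits at most $K+j-2$ letters of the ring, so its length exceeds $R-j$. There are fewer than $R^2$ of these labels.

Thus $|\Delta(g)|\le2^{p+2}(2\varepsilon+R^2E(j))$. Together with (13), this proves (12).

**Step 4: iteration.** Take $j_i=(2^i-1)K$, so that $j_{i+1}=2j_i+K$. At stage $i$ we have $m\le2^{-i}K$ and $2j_i+K+m\le2^{i+1}K$. The inequality $\binom Mm\le t^{-m}e^{tM}$, with $t=4^{-i}$, gives

$$2^m\binom{2j_i+K+m}{m}\le\exp\big((2i+3)2^{-i}K\big).$$

Hence $G_i=E(j_i)+2\varepsilon$ satisfies

$$G_{i+1}\le5R^2\exp\big((2i+3)2^{-i}K\big)\,G_i .$$

For $I=\lceil\log_2(K+1)\rceil$ we have $j_I\ge R$. Since $\sum_{i\ge0}(2i+3)2^{-i}=10$, we obtain

$$\max|\Phi|\le2\,(5R^2)^{I}e^{10K}\varepsilon .$$

With $h_0$ restored, the canonical potential is bounded by $\varepsilon+R\max|\Phi|$. The result follows because $I\log(5R^2)=O(\log^2(R+1))$. ∎

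## IV. THE DISCRETE TIME LEAKY INTEGRATE AND FIRE MODEL

We apply Proposition 2 to the model of [14], which is the example treated in [1]. It has synaptic weights $W_{ij}$, constant currents $I_i$, threshold $\theta$, noise intensity $\sigma_B>0$ and leak factor $0<\gamma<1$.

### The normalized potential

Let $\tau_i\le-1$ be the last firing time of neuron $i$ before time $0$, with $\tau_i=-\infty$ if there is none. Put

$$\mathcal V_i=\sum_{t=\tau_i}^{-1}\gamma^{-1-t}\Big(I_i+\sum_jW_{ij}\omega_j(t)\Big),\qquad
\sigma_i^2=\sigma_B^2\sum_{t=\tau_i}^{-1}\gamma^{2(-1-t)},\qquad X_i=\frac{\theta-\mathcal V_i}{\sigma_i}.$$

Let $\pi$ be the upper tail of the standard Gaussian law. The normalized potential given in [14] is

$$\phi(\omega_{-\infty}^0)=\sum_{i=1}^N\Big[\omega_i(0)\log\pi(X_i)+(1-\omega_i(0))\log\big(1-\pi(X_i)\big)\Big].$$

Its Gibbs distribution $\mu$ satisfies $s[\mu]+\mu[\phi]=\mathcal P[\phi]=0$. Periodic sums and coboundaries are defined as before, using functions of the whole past. On a periodic orbit, $\mathcal V_i$ and $\sigma_i^2$ reduce to finite sums or geometric series, so $S_\phi(x)$ is explicit.

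For any function $\phi$ of the past, let $|\phi|_\gamma$ be the least $c$ such that, for all $n\ge0$, $|\phi(\omega)-\phi(\omega')|\le c\gamma^n$ whenever the last $n$ letters of $\omega$ and $\omega'$ agree.

This constant is finite for the model. Suppose the last $n\ge1$ letters agree. If neuron $i$ fires between times $-n+1$ and $-1$, the two values of $X_i$ coincide. Otherwise the sums above differ only in tails of size $O(\gamma^n)$. Finally, $\sigma_i\ge\sigma_B$, and $X_i$ stays in a bounded interval, on which $\log\pi$ and $\log(1-\pi)$ are Lipschitz.

### A Maximum Entropy potential from the orbits of period at most $L$

Let $L\ge16$ and $R=L-2\lceil\sqrt L\,\rceil$. Let $\phi_R$ be the potential of range $R$ obtained from $\phi$ by silencing all but the last $R$ letters. Then

$$|\phi-\phi_R|\le|\phi|_\gamma\,\gamma^R,\qquad R+2\lceil\sqrt R\,\rceil\le L,\qquad \gamma^R\le\gamma^{L-2\sqrt L-2}.\tag{14}$$

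Choose a potential $\mathcal H$ of range $R$ that minimizes $\max_{|x|\le L}|S_{\mathcal H}(x)-S_\phi(x)|$. This is a finite linear program whose only inputs are the sums of period at most $L$.

Since $\phi_R$ is a competitor, the minimum is at most $L|\phi|_\gamma\gamma^R$. The sums of $\mathcal H-\phi_R$ up to period $L$ are thus at most twice this amount. By Proposition 2, $\mathcal H-\phi$ is uniformly within

$$\delta=|\phi|_\gamma\,\gamma^R\big(1+2Le^{A\sqrt L}\big)$$

of a coboundary. By (1), $\mathcal P[\mathcal H]\le\delta$, and also $s[\mu]+\mu[\mathcal H]\ge-\delta$. The Kullback–Leibler divergence rate of $\mu$ from the Gibbs distribution of $\mathcal H$ therefore satisfies

$$\mathcal P[\mathcal H]-\mu[\mathcal H]-s[\mu]\;\le\;2\delta\;\le\;|\phi|_\gamma\,\gamma^{L-O(\sqrt L)},$$

where the implied constant depends only on $\gamma$. With the same maximal period, a procedure using orbits of period $2R$ reaches only range $L/2$, where the truncation estimate is of order $\gamma^{L/2}$.

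## V. ANSWERING QUESTION 3 AND CONCLUSION

The square root correction above cannot be removed in the class of all potentials with exponentially fading memory.

**Theorem 3.** *Let $0<\gamma<1$. There is a constant $A_\gamma$, depending only on $\gamma$, such that the following hold for all $N\ge1$ and $L\ge16$.*

*(a) If $|\phi|_\gamma\le1$ and $|S_\phi(x)|\le\varepsilon$ for all $|x|\le L$, then $\phi$ is within uniform distance $e^{A_\gamma\sqrt L}(\gamma^L+\varepsilon)$ of a coboundary.*

*(b) There is a potential $\phi$ with $|\phi|_\gamma\le1$ and $S_\phi(x)=0$ for all $|x|\le L$, whose uniform distance from every coboundary is at least $\gamma^{L-\sqrt L+6}/(6L)$.*

*Proof.* (a) Take $R$ and $\phi_R$ as in (14), which uses only the finiteness of $|\phi|_\gamma$. The sums of $\phi_R$ up to period $L$ are bounded by $\varepsilon+L\gamma^R$. By Proposition 2, $\phi$ is within $\gamma^R+e^{A\sqrt L}(\varepsilon+L\gamma^R)$ of a coboundary. The last inequality of (14) gives the claim.

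(b) Let $k$ be the largest even integer not exceeding $\sqrt L-4$, and put $R=L-k$. Then $R\ge k^2+7k+16$ and $R<L-\sqrt L+6$. With $\Psi$ from Proposition 1, set

$$\phi=\frac{\gamma^R\,\Psi}{2\max|\Psi|}.$$

This potential has range $R$ and oscillation at most $\gamma^R$, so $|\phi|_\gamma\le1$. Its sums vanish up to period $R+k=L$. By Proposition 1(b), some orbit of period $3R$ has sum $\pm\gamma^R/2$. Every coboundary has sum zero on that orbit, so its distance from $\phi$ is at least $\gamma^R/(6R)$. ∎

For exact periodic data, the worst-case error is therefore $\gamma^{L-\Theta(\sqrt L)}$ as $L\to\infty$. The lower bound concerns the whole class $|\phi|_\gamma\le1$. We do not claim that an Integrate and Fire network attains it.

The proofs apply unchanged to any finite alphabet with at least two letters. One calls a chosen letter silent and defines $a\sqsubseteq b$ to mean $a\in\{0,b\}$. The exceptional case of Theorem 1 is then the binary alphabet. In this form, Theorem 1 says exactly when the closed walks of lengths $R,\dots,R+k$ span the real cycle space of the de Bruijn graph whose edges are the words of length $R$. Applied to $f(x_1,\dots,x_R)-x_1$, it shows that a cellular automaton with $R$ inputs and rule $f$ is number-conserving as soon as it is so on rings of length less than $R+\sqrt{2R}$. This improves the length $2R-1$ of [5] for $R\ge4$.

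Shorter orbits do not reduce the number of canonical coefficients, which remains exponential in $NR$. One constant also remains undetermined. Theorem 1 is exact for consecutive periods starting at $R$, but when shorter periods are allowed, Theorem 2 only places the limit points of $(L_N(R)-R)/\sqrt R$ in $[1,\sqrt2]$. We do not know whether orbits shorter than the range can lower the constant $\sqrt2$.
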